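# Causal Network Inference from One Trajectory at the Detection Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers exact recovery of a sparse causal network from a single trajectory of a multivariate autoregressive process. The network has $N$ nodes, order $p$, at most $m$ parents per node, and connections of strength at least $\beta$. Under two-sided bounds on the spectral density, a polynomial-time procedure recovers it from $O\big((\sqrt{p\log N}+\log N)/\beta^2\big)$ samples, plus $mp$ times logarithmic factors. Neither independent observations nor a false connection score condition is required. Earlier guarantees need at least order $p/\beta^2$ samples. The first term is unavoidable, and for high-order networks with weak connections we determine the minimax trajectory length including its constant. Two examples show that neither the Group Lasso nor least squares subset selection attains these bounds.

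## I. Introduction

Recordings from electrode arrays, gene expression assays and economic panels are often used to ask which components of a system drive which others. A standard description of such data is the multivariate autoregressive (MAR) model

$$
x(t)=\sum_{r=1}^p A_r\,x(t-r)+u(t), \tag{1}
$$

where $x(t)\in\mathbb R^N$ and the innovations $u(t)\sim\mathcal N(0,\Sigma)$ are independent. The $(i,j)$ entries of $A_1,\dots,A_p$ form a filter $a_{i,j}\in\mathbb R^p$. The parents of node $i$ are $S_i=\{j:a_{i,j}\ne0\}$, possibly including $i$ itself. When these sets are small, (1) is the sparse MAR time-series (SMART) model of Bolstad, Van Veen and Nowak [1]. The task is to identify every $S_i$.

The main theorem of [1] concerns the Group Lasso [2] applied node by node, a procedure called the SMART gLasso (SG). It gives consistent recovery when a *false connection score* is below one, a condition that some small, stable networks violate. It also assumes that each row of the regression comes from a separate realization of the process.

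Later work relaxes these two restrictions, but a third remains. The available guarantees require enough data to *estimate* each filter to within its own norm $\beta$, which takes order $p/\beta^2$ samples. Finding the network only requires *detecting* each filter.

Our main contribution is to show that the cost of detection, which grows as $\sqrt p$, is achievable from one trajectory and for any false connection score. Section II describes the procedure and earlier work. Section III gives the recovery guarantee and a lower bound. Section IV identifies the exact threshold for weak connections. Section V presents networks on which standard procedures need polynomially more data. Proofs are in the appendices.

## II. Graph Inference Procedures

We observe $x(1),\dots,x(n)$. Let $z(t)\in\mathbb R^{Np}$ contain the $p$ values of each node preceding time $t$, and put $R=\mathbb E[z(t)z(t)^\top]$. For a fixed target $i$ write $y(t)=x_i(t)$, $a=(a_{i,j})_j$ and $S=S_i$, so that
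$$y(t)=z(t)^\top a+u_i(t).$$

A node or set of nodes used as a subscript selects the corresponding groups of $p$ coordinates. Norms are Euclidean or spectral. The number $\kappa\ge2$ is the spectral bound of Theorem 1. Positive constants $C,c$ depend only on $\kappa$ and may change from line to line.

A *segment* is a stretch of consecutive samples. Its *rows* are the times $t$ for which it contains all of $x(t-p),\dots,x(t)$. A segment with $\nu$ rows has a design matrix $X$ with rows $z(t)^\top$ and a sample covariance $\hat R=X^\top X/\nu$.

### A. SMART gLasso

SG minimizes

$$
\frac1\nu\|y-X\alpha\|^2+\lambda\sum_{j=1}^N\|\alpha_j\|. \tag{2}
$$

For $j\notin S$, the false connection score of [1] is

$$
\psi_{j\to i}=\left\|R_{jS}R_{SS}^{-1}\big(a_k/\|a_k\|\big)_{k\in S}\right\|. \tag{3}
$$

### B. Split-Product Pursuit

Split-Product Pursuit (SPP) maintains a candidate parent set $T$ of size at most $M=\lceil(2\kappa^4+1)m\rceil$. For a symmetric matrix $G$, define the matrix $B_T[G]$ by

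$$
(B_T[G]g)_T=G_{TT}^{-1}g_T,\qquad (B_T[G]g)_{T^c}=\kappa^{-1}\big(g_{T^c}-G_{T^cT}G_{TT}^{-1}g_T\big), \tag{4}
$$

using a pseudoinverse if necessary. Let $\theta=B_T[R]Ra$. On $T$, this vector holds the coefficients of the best predictor of $y$ from $T$. Off $T$, it holds scaled correlations with the prediction error. The ideal score of node $j$ is $s_j=\kappa\|\theta_j\|^2$.

We estimate $\theta$ from three consecutive, disjoint segments with $\nu_1,\nu_2,\nu_3$ rows and sample covariances $\hat R_1,\hat R_2,\hat R_3$.

*Weights.* Cut the third segment into as many disjoint subsegments ("windows") as possible, say $K$, each with $b=\lceil C_0p(M+\log2p)\rceil$ rows. Retain row $t$ if the sum of $z_T(t')z_T(t')^\top$ over the rows $t'\le t$ of its window has norm at most $2\kappa b$. Let $G_k$ be $(2\kappa b)^{-1}$ times this sum over the retained rows of window $k$. Starting from $V_1=I$ and $\eta_0=16\kappa^2/K$, set

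$$
\eta_k=\min\Big\{1,\frac{\eta_0}{\|V_k\|}\Big\},\qquad w(t)=\frac{\eta_kV_kz_T(t)}{2\kappa b},\qquad V_{k+1}=V_k(I-\eta_kG_k). \tag{5}
$$

Here $t$ ranges over the retained rows of window $k$. All other rows receive weight zero. Write $V=V_{K+1}$.

*Estimate.* With $\hat B=B_T[\hat R_1]$ and $\Delta=(I-\hat B\hat R_2)_{\cdot\,T}$, let

$$
\hat\theta=\frac1{\nu_2}\hat B\sum_{\text{segment 2}}z(t)y(t)+\Delta\sum_{\text{segment 3}}w(t)y(t). \tag{6}
$$

The second term is absent if $T$ is empty.

*Selection.* Divide the trajectory into seven segments of length $\lfloor n/7\rfloor$. Compute $\hat\theta$ from the first three and $\hat\theta'$ from the last three. Put $\hat s_j=\kappa\langle\hat\theta_j,\hat\theta_j'\rangle$ and update

$$
T\leftarrow\arg\max_{|U|\le M}\sum_{j\in U}(\hat s_j-\tau),\qquad \tau=\frac{\sqrt{pL}+L}{\varepsilon^2n},\qquad L=\log\frac N\delta . \tag{7}
$$

Here $\delta$ is the allowed error probability, and the maximization amounts to sorting the scores. SPP starts from $T=\emptyset$ and performs $\lceil12\kappa^4\log(3\kappa n)\rceil$ updates on the same data. The constants $C_0$ and $\varepsilon$ depend only on $\kappa$. The procedure does not use $\beta$, and its running time is polynomial in $n$, $N$ and $p$.

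### C. Existing Consistency Results

Bento, Ibrahimi and Montanari [3] and Fattahi, Matni and Sojoudi [4] analyze the Lasso on one trajectory of a first-order system under incoherence conditions. The bound in [4] has order $m^2L/\beta^2$. Kock and Callot [5] prove selection consistency of the adaptive Lasso, and Basu and Michailidis [6] derive estimation bounds from spectral conditions of the type used here.

For the Group Lasso, Melnyk and Banerjee [7] give an estimation error of order $\sqrt{m(p+\log N)/n}$. Thresholding then recovers the network from order $m(p+\log N)/\beta^2$ samples. For incoherent fixed designs the factor $m$ can be removed [8], but the term $p/\beta^2$ remains.

Selection below the estimation level is known in sequence models. Butucea, Mammen, Ndaoud and Tsybakov [9] establish the rate $\sqrt{p\log N}+\log N$ when each group is observed directly in independent Gaussian noise. Ingster and Stepanova [10] obtain sharp thresholds in a related white noise model. To our knowledge, neither the rate nor a sharp constant has been published for MAR networks. In a MAR network the noise feeds back into the design. This biases least squares, as Mikusheva and Sølvsten [11] show, and Section V shows that the bias can defeat subset selection.

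SPP borrows several ideas. Weights that depend only on the past come from W-decorrelation [12] and online debiasing [13], and (5) is related to reverse experience replay [14]. Sample splitting for quadratic functionals is classical [15]. The update (7) is a form of hard thresholding pursuit [16], with an enlarged support as in [17] and a penalized progress measure in the spirit of [18].

## III. Consistency of Split-Product Pursuit

Throughout, $N\ge2$, $1\le m\le N$ and $0<\delta\le1/10$. Let $A(\zeta)=I-\sum_rA_r\zeta^r$. The spectral density of (1) is $f(\omega)=A(e^{-\mathrm i\omega})^{-1}\Sigma A(e^{-\mathrm i\omega})^{-*}$.

**Theorem 1.** *Let $\mathcal C$ be the class of models (1) satisfying the following conditions.*

1. **Stability:** *$\det A(\zeta)\neq0$ for $|\zeta|\le1$, and the process is stationary.*
2. **Signal Power:** *$\kappa^{-1}I\preceq f(\omega)\preceq\kappa I$ for all $\omega$.*
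3. **Sparsity:** *$|S_i|\le m$ for all $i$.*
4. **Connection Strength:** *$\|a_{i,j}\|\ge\beta$ whenever $j\in S_i$.*

*If one trajectory of a model in $\mathcal C$ has length*

$$
n\ge C\left[\frac{\sqrt{pL}+L}{\beta^2}+p\,(m+\log2p)\log\frac{Np}\delta\right], \tag{8}
$$

*then SPP returns every parent set exactly with probability at least $1-\delta$.*

*Proof:* See Appendix A. ∎

Assumption 2 excludes nearly collinear signals and sharp resonances. It permits feedback loops, correlated innovations, and mixtures of strong and weak connections. It places no threshold on the scores (3).

For $p\ge L$, the coefficient of $\beta^{-2}$ in (8) is smaller than the one obtained from [7] by a factor of order $m\sqrt{p/L}$. The next result shows that no further reduction is possible.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $\beta^2\log2p\le c$ and some estimator recovers every network in $\mathcal C$ with probability at least $1-\delta$, then*

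$$
n\ge c\left[\frac{\sqrt{pL}+L}{\beta^2}+p\right]. \tag{9}
$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *Let $\beta^2\log 2p\le c$. The minimax trajectory length over $\mathcal C$ has order $(\sqrt{pL}+L)/\beta^2$, and is attained in polynomial time, whenever the first term of (8) dominates. For bounded $p$ this holds for every $m$.*

*Proof:* Combine Theorems 1 and 2. For the last claim, $\kappa\ge\mathbb E x_i(t)^2\ge a^\top Ra\ge|S_i|\beta^2/\kappa$, so $m$ may be taken to be at most $\kappa^2/\beta^2$. ∎

## IV. Network Recovery

### A. Recovery of Weak Connections

For high-order networks the leading constant can also be found. Define

$$
n^*=(2+2\sqrt2)\,\kappa^2\,\frac{\sqrt{p\log N}}{\beta^2}. \tag{10}
$$

**Theorem 3.** *Fix $\kappa\ge2$ and $\gamma\in(0,1)$. Let $N\to\infty$ with $\log N=o(p)$, $\log m=o(\log N)$ and $mp\log^2(Np)=o(n^*)$.*

*(a) If $n\ge(1+\gamma)n^*$, there is an estimator whose largest error probability over $\mathcal C$ tends to zero.*

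*(b) If $n\le(1-\gamma)n^*$, the largest error probability over $\mathcal C$ of every estimator tends to one.*

*Proof:* See Appendix C. ∎

The estimator in (a) uses $\beta$ and compares candidate parent sets in pairs by means of (6). It makes at most $(N+1)^{2m}$ comparisons per node, so it runs in polynomial time when $m$ is bounded.

### B. Recovery of Connections of Fixed Strength

The signal power, minimum power and connection strength assumptions of [1] force $m$ to be bounded, by the inequality used for Corollary 1. That paper also takes $N$ polynomial in $n$ and $p=O(n^{c})$ with $c<1$. Under this scaling, (8) holds for large $n$ with $\delta=\exp(-\Theta(n/(p\log2p)))$.

Every fixed stable network with nonsingular $\Sigma$ belongs to $\mathcal C$ for some $\kappa$ and $\beta$. SPP therefore recovers it with error probability $\exp(-\Omega(n))$, whatever its false connection scores.

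An exponent of order $n$ is stated for SG in [1], but it cannot hold when $\lambda\to0$. For independent white series, SG reports a false connection once an entry of $2X^\top y/\nu$ exceeds $\lambda$. This has probability at least $\exp(-O(1+n\lambda^2))$.

### C. Remaining Limitations

Assumption 2 concerns the whole network and is not implied by the covariance assumptions of [1]. The second term of (8) is matched by (9) only for bounded $m$, and then only up to logarithmic factors. The dependence of $C$ on $\kappa$ has not been optimized. We do not know whether (10) can be reached in polynomial time when $m$ grows.

## V. Example MAR Networks

Two networks in $\mathcal C$, both with $\kappa=2$, explain why a new procedure is needed.

The first has five nodes of unit power. Nodes 2, 3 and 4 are independent white series, and

$$
\begin{aligned}
x_1(t)&=0.1\,x_2(t-1)+0.1\,x_3(t-1)+\beta x_4(t-1)+u_1(t),\\
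x_5(t)&=0.1\,x_2(t)+0.1\,x_3(t)+\sqrt{0.98}\,x_0(t).
\end{aligned}
$$

Here $\beta\le0.1$, and $u_1$ and the unobserved $x_0$ are further independent white series with variances $0.98-\beta^2$ and $1$. The second line only describes correlated innovations, so node 5 has no parents. The largest false connection score is $\psi_{5\to1}=0.2$.

**Proposition 1.** *Let $p\to\infty$, $p\log p=o(n)$ and $n=o(p/\beta^2)$. With probability tending to one, there is no $\lambda\ge0$ for which SG returns the parents of node 1.*

For $\beta^2=p^{-1/2}$, SG thus fails at every length in the range $p\log p\ll n\ll p^{3/2}$. At a fixed confidence level, SPP needs only $O(p\log^2p)$ samples.

The second network has $m+2$ nodes and $\beta=0.1/\sqrt m$. Nodes $2,\dots,m+1$ are independent, have unit power, and obey $x_k(t)=0.1\,x_k(t-p)+u_k(t)$. With independent unit white series $u_1$ and $x_0$,

$$
x_1(t)=\beta\sum_{k=2}^{m+1}x_k(t-1)+u_1(t),\qquad x_{m+2}(t)=0.1\,u_1(t)+\sqrt{0.99}\,x_0(t).
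$$

**Proposition 2.** *Let $p(m+\log2p)=o(n)$ and $n=o(m^{3/2}p)$. With probability tending to one, some incorrect set of $m$ nodes predicts node 1 with a smaller residual sum of squares than $S_1$.*

Hence exhaustive least squares search fails under any penalty on model size, even if the number of parents is known. For $p=m$ it fails for $m^2\ll n\ll m^{5/2}$, while SPP needs $O(m^2\log m)$ samples. Both propositions are proved in Appendix D.

## VI. Conclusion

A sparse causal network with a well-conditioned spectrum can be identified from one trajectory in polynomial time, regardless of its false connection scores. When its weakest connections determine the required length, that length has order $(\sqrt{p\log N}+\log N)/\beta^2$, with the sharp constant (10) at high model order. The graph can therefore be recovered from records too short to estimate the filters on its weakest edges.

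## Appendix A. Proof of Consistency

We use three published inequalities.

- *Bernstein.* A polynomial $q$ of degree at most $p$ satisfies $|q'(\zeta)|\le p|\zeta|^{p-1}\max_{|\zeta'|=1}|q(\zeta')|$ for $|\zeta|\ge1$. A trigonometric polynomial of degree at most $p$ satisfies $|q'|\le p\max|q|$, so its supremum is at most twice its maximum on $7p$ equally spaced frequencies. Testing against unit vectors extends these statements to matrices.
- *Hanson–Wright* [19]. If $g$ is centered Gaussian with covariance norm at most $\kappa$, then $|g^\top Hg-\mathbb Eg^\top Hg|\le C(\|H\|_F\sqrt t+\|H\|t)$ except with probability $2e^{-t}$.
- *Chen–Dafnis–Paouris* [20, Theorem 1(i)]. Let $g_1,\dots,g_K$ be jointly centered Gaussian vectors whose covariance is at most $q$ times its block diagonal. Then $\mathbb E\prod_kF_k(g_k)\le\prod_k(\mathbb EF_k(g_k)^q)^{1/q}$ for nonnegative measurable $F_k$.

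By Parseval's identity and Assumption 2, the covariance of any collection of distinct samples $x_j(t)$ has spectrum in $[\kappa^{-1},\kappa]$. This covers $R$, and also $\Sigma$, which is a Schur complement of such a covariance. Consequently $\|A(\zeta)\|\le\kappa$ and $\|A(\zeta)^{-1}\|\le\kappa$ on the unit circle.

### Controlling Temporal Dependence

**Lemma 1.** *If $g\ge Cp\log(Np/\delta)$, the joint law of $(x(t))_{t\le0}$ and $(x(t))_{t>g}$ is within total variation $\delta/4$ of the product of its marginals.*

*Proof:* Let $\rho^p=1+1/(2\kappa^2)$. For $1\le|\zeta|\le\rho$, Bernstein's inequality gives
$$\|A(\zeta)-A(\zeta/|\zeta|)\|\le\kappa(\rho^p-1)=1/(2\kappa).$$
Thus $A(\zeta)^{-1}=\sum_kH_k\zeta^k$ is analytic on the closed disc of radius $\rho$, with norm at most $2\kappa$ on its boundary. Parseval's identity gives $\sum_k\rho^{2k}\|H_k\|_F^2\le4\kappa^2N$.

Let $Z=(x(g+1),\dots,x(g+p))$, and let $D$ be the covariance of its conditional mean given $(x(t))_{t\le0}$. Since $x(t)=\sum_kH_ku(t-k)$, we have $\operatorname{tr}D\le4\kappa^3Np\rho^{-2g}$. With $R_Z=\operatorname{Cov}Z$, the mutual information between $Z$ and the past is

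$$
-\tfrac12\log\det\big(I-R_Z^{-1/2}DR_Z^{-1/2}\big)\le\kappa\operatorname{tr}D,
$$

provided $\kappa\operatorname{tr}D\le1/2$. Later samples are functions of $Z$ and independent innovations, so they add no information about the past. Pinsker's inequality completes the proof. ∎

**Lemma 2.** *Let $|U|\le k$, $0<\varepsilon\le1$ and $t>0$. A segment with $\nu\ge C\varepsilon^{-2}p(k+\log2p+t)$ rows satisfies $\|\hat R_{UU}-R_{UU}\|\le\varepsilon$ except with probability $e^{-t}$.*

*Proof:* Restrict $x$ to $U$ and number the rows $1,\dots,\nu$. For a time interval $I$ and a unit vector $v=(v_1,\dots,v_p)$ arranged by lag, let

$$
Q_I(v)=\sum_{s\in\mathbb Z}\Big(\sum_{r=1}^pv_r^\top x(s-r)\mathbf 1\{s-r\in I\}\Big)^2 .
$$

Then $\mathbb EQ_I(v)\le\kappa|I|$. Take $I_0=[1-p,\nu-1]$, $I_1=[1-p,-1]$ and $I_2=[\nu+1-p,\nu-1]$. Separating the terms with $s\le0$ and $s>\nu$ gives
$$0\le Q_{I_0}(v)-\nu v^\top\hat R_{UU}v\le Q_{I_1}(v)+Q_{I_2}(v).$$
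Therefore

$$
\nu\|\hat R_{UU}-R_{UU}\|\le2\kappa p+\sum_{l=0}^2\sup_v|Q_{I_l}(v)-\mathbb EQ_{I_l}(v)|.
$$

Each $Q_I$ is a block Toeplitz form with Hermitian symbol
$$F(\omega)=\sum_{s,s'\in I,\ |s-s'|<p}x(s)x(s')^\top e^{-\mathrm i(s-s')\omega}.$$
The corresponding supremum is thus at most $\sup_\omega\|F(\omega)-\mathbb EF(\omega)\|$.

Fix $\omega$ and a complex unit vector $e$. Then $e^*F(\omega)e$ is the sum of two quadratic forms, in the real and imaginary parts of $(e^{-\mathrm is\omega}e^*x(s))_{s\in I}$. Both vectors have covariance norm at most $\kappa$. The matrix of both forms is $(\mathbf 1\{|s-s'|<p\})$, with spectral norm at most $2p$ and Frobenius norm at most $2\sqrt{p\nu}$.

Apply Hanson–Wright at $7p$ frequencies and on a $1/4$-net of at most $9^{2k}$ vectors $e$. With $t'=t+k+\log2p$, all three suprema are at most $C(\sqrt{p\nu t'}+pt')$, except with probability $e^{-t}$. ∎

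This proof uses only stationarity, Gaussianity and the covariance bound. It therefore applies with any number of lags in place of $p$.

### Removing the Feedback Bias

**Lemma 3.** *Let $|T|\le M$ and $\nu_3\ge2b$, with $C_0$ sufficiently large. Each $w(t)$ depends only on samples before time $t$, and*

$$
\sum_tw(t)z_T(t)^\top=I-V,\qquad\Big\|\sum_tw(t)w(t)^\top\Big\|\le \frac C{\nu_3}.
$$

*Moreover, $\|V\|\le e^{-c\nu_3/b}$ except with probability $e^{-c\nu_3/p}$.*

*Proof:* The first claim is clear from (5). The identity follows by summing $\eta_kV_kG_k=V_k-V_{k+1}$.

For a unit vector $v$, put $v_k=V_k^\top v$. Since $0\preceq G_k\preceq I$,
$$\|v_k\|^2-\|v_{k+1}\|^2\ge\eta_kv_k^\top G_kv_k.$$
Also $\eta_k\|v_k\|\le\eta_0$. Hence

$$
\sum_t(v^\top w(t))^2=\sum_k\frac{\eta_k^2v_k^\top G_kv_k}{2\kappa b}\le\frac{\eta_0}{\kappa b}\sum_k\big(\|v_k\|-\|v_{k+1}\|\big)\le\frac{16\kappa}{Kb}.
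$$

The norm bound follows because $Kb\ge\nu_3/4$.

Call a window good if its sample covariance on $T$ is within $1/(2\kappa)$ of $R_{TT}$. In a good window every row is retained and $G_k\succeq I/(4\kappa^2)$, so

$$
\|V_{k+1}\|\le\|V_k\|-\frac{\min\{\|V_k\|,\eta_0\}}{4\kappa^2}.
$$

The norm never increases in any window. At most $4\kappa^2/\eta_0=K/4$ good windows can therefore have $\|V_k\|>\eta_0$. If at least half the windows are good, at least $K/4$ contract the norm by the factor $1-1/(4\kappa^2)$. This gives $\|V\|\le e^{-K/(16\kappa^2)}$.

For large $C_0$, Lemma 2 shows that a window is bad with probability at most $e^{-t}$, where $t=cb/p\ge4\kappa^2$. The windows contain disjoint samples, so their joint covariance is at most $\kappa^2$ times its block diagonal. By the Chen–Dafnis–Paouris inequality, the probability that at least half are bad is at most
$$2^Ke^{-tK/(2\kappa^2)}\le e^{-tK/(4\kappa^2)}\le e^{-c\nu_3/p}.\qquad∎$$

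Fix $\varepsilon\le1/(2\kappa)$. For a triple of segments, let $\mathcal G$ be the event that

- $\|(\hat R_l-R)_{UU}\|\le\varepsilon$ for $l=1,2,3$ and all $|U|\le3M$, and
- $\|V\|\le1/n$ for all $|T|\le M$.

For each triple used by SPP, $\mathbb P(\mathcal G)\ge1-\delta/4$ once the constant in (8) is large enough in terms of $\kappa$ and $\varepsilon$. Indeed, there are at most $(N+1)^{3M}$ sets to which Lemmas 2 and 3 must be applied. Furthermore, (8) makes $n/(b\log b)$ large, which gives $e^{-c\nu_3/b}\le1/n$.

Let $a^\circ$ minimize $(a-\alpha)^\top R(a-\alpha)$ over $\alpha$ supported on $T$. Write
$$h=a-a^\circ,\qquad \mathcal E(T)=h^\top Rh.$$
Then $(Rh)_T=0$ and $\theta=a^\circ+Rh/\kappa$. Also $\|a^\circ\|\le\kappa$, because $a^{\circ\top}Ra^\circ\le a^\top Ra\le\kappa$.

**Lemma 4.** *There is a decomposition $\hat\theta=\theta+e+\xi$, with $e$ and $\xi$ functions of the three segments, such that the following holds for $|T|,|J|\le M$. On $\mathcal G$, $\|e_J\|\le C\varepsilon(\|h\|+1/n)$. For every fixed $v$,*

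$$
\mathbb E\big[\exp(v^\top\xi_J)\mathbf 1_{\mathcal G}\big]\le\exp(\sigma^2\|v\|^2/2),\qquad \sigma^2=\frac{C}{\nu_2}+\frac{C\varepsilon^2}{\nu_3}. \tag{11}
$$

*If $J\subseteq T$, the numerator over $\nu_2$ can be taken to be $\kappa^2+C\varepsilon$.*

*Proof:* Put $B=B_T[R]$. By (4), $BR$ fixes every vector supported on $T$. Substituting $y=z^\top a^\circ+z^\top h+u_i$ in (6) gives

$$
\begin{aligned}
e&=(\hat B\hat R_2-BR)h+\Delta\Big(\sum_{\text{segment 3}}w(t)z(t)^\top h-Va_T^\circ\Big),\\
\xi&=\sum_{\text{segment 2}}\frac{\hat Bz(t)}{\nu_2}\,u_i(t)+\sum_{\text{segment 3}}\Delta w(t)\,u_i(t).
\end{aligned}
$$

Let $U=T\cup S\cup J$. The rows of $B$ and $\hat B$ indexed by $U$ vanish outside the columns in $U$. On $\mathcal G$, (4) gives $\|\hat B_{UU}\|\le C$ and $\|(\hat B-B)_{UU}\|\le C\varepsilon$. Hence $(\hat B\hat R_2-BR)_{UU}$ has norm at most $C\varepsilon$, and so do the rows of $\Delta$ indexed by $J$. By Lemma 3,
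$$\Big\|\sum_t w(t)z(t)^\top h\Big\|^2\le C\,h^\top\hat R_3h\le C\|h\|^2.$$
This proves the bound on $e_J$.

Next write $v^\top\xi_J=\sum_tc_tu_i(t)$. Each $c_t$ depends only on earlier samples, so
$$\exp\Big(\sum_tc_tu_i(t)-\tfrac12\Sigma_{ii}\sum_tc_t^2\Big)$$
has mean one. On $\mathcal G$ we have $\sum_tc_t^2\le(C/\nu_2+C\varepsilon^2/\nu_3)\|v\|^2$. If $J\subseteq T$, the first constant can be replaced by
$$\big\|(\hat R_1)_{TT}^{-1}(\hat R_2)_{TT}(\hat R_1)_{TT}^{-1}\big\|\le\kappa+C\varepsilon.$$
Since $\Sigma_{ii}\le\kappa$, (11) follows. ∎

Chernoff's bound and a $1/2$-net of the unit sphere now give

$$
\mathbb P\big(|v^\top\xi_J|>\sigma\|v\|\sqrt{2t},\ \mathcal G\big)\le2e^{-t},\qquad \mathbb P\big(\|\xi_J\|>C\sigma\sqrt{|J|p+t},\ \mathcal G\big)\le e^{-t}. \tag{12}
$$

### Accuracy of the Scores

Write $s(J)=\sum_{j\in J}s_j$ and $\hat s(J)=\sum_{j\in J}\hat s_j$, with scores computed at $T$.

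**Lemma 5.** *Under (8), with probability at least $1-\delta$, all targets $i$ and all $|T|,|J|\le M$ satisfy*

$$
|\hat s(J)-s(J)|\le C_1\varepsilon\big[s(J)+\mathcal E(T)+\tau(|J|+|T\triangle S|)\big], \tag{13}
$$

*where $C_1$ does not depend on $\varepsilon$.*

*Proof:* By Lemma 1 we may treat the two triples as independent, at a cost of $\delta/4$. Their events $\mathcal G$ and $\mathcal G'$ both hold except with probability $\delta/2$.

Fix $i$, $T$ and a nonempty $J$. Put $d=|J|+|T\triangle S|$ and $t=4dL$. Restricting every vector to $J$,

$$
\langle\hat\theta,\hat\theta'\rangle=\langle\theta+e,\theta+e'\rangle+\langle\xi,\hat\theta'\rangle+\langle\theta+e,\xi'\rangle .
$$

Apply (12) to the second term conditionally on the later triple, to the third term conditionally on the earlier triple, and to $\|\xi'\|$. Let $\bar e=C\varepsilon(\|h\|+1/n)$ and $r=C\sqrt{t/n}$. On $\mathcal G\cap\mathcal G'$, outside an event of probability $5e^{-t}$,

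$$
\big|\langle\hat\theta,\hat\theta'\rangle-\|\theta\|^2\big|\le2\|\theta\|\bar e+\bar e^2+2r(\|\theta\|+\bar e)+Cr\sqrt{(dp+t)/n}.
$$

The last term is at most $Cd(\sqrt{pL}+L)/n=Cd\varepsilon^2\tau$. The other terms sum to at most $2\varepsilon\|\theta\|^2+C(\bar e^2+r^2)/\varepsilon$. Now use $\|h\|^2\le\kappa\mathcal E(T)$, $n^{-2}\le\tau$ and $r^2\le Cd\varepsilon^2\tau$ to obtain (13).

At most $N(2N)^d$ triples $(i,T,J)$ have a given value of $d$. Their total failure probability is at most
$$\sum_{d\ge1}5N(2N)^d(\delta/N)^{4d}\le\delta/4.\qquad∎$$

### Convergence to the Parent Set

Choose $\varepsilon\le 1/(2\kappa)$ so that $\alpha:=C_1\varepsilon\le1/(384\kappa^4)$. Then choose the constant in (8) large enough that also $\tau\le\beta^2/(4\kappa^3)$. The rest of the argument is deterministic, given (13).

Fix $|T|\le M$. Write $\mathcal E=\mathcal E(T)$, $k_-=|S\setminus T|$ and $k_+=|T\setminus S|$. We have

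$$
s(T^c)\le\mathcal E,\qquad s(S\setminus T)\ge\frac{\mathcal E}{\kappa^2},\qquad s(T\setminus S)\le\kappa^2\mathcal E,\qquad\tau k_-\le\frac{\mathcal E}{4\kappa^2}. \tag{14}
$$

The first inequality is $\|Rh\|^2\le\kappa h^\top Rh$. The second follows from $\mathcal E=\langle h_{S\setminus T},(Rh)_{S\setminus T}\rangle$ and $\|h\|^2\le\kappa\mathcal E$. The last two use $h=-\theta$ on $T\setminus S$ and $h=a$ on $S\setminus T$.

Define $\Phi(U)=\mathcal E(U)+\tau(|U|-|S|)$. The last inequality of (14), applied to any set $U$, gives

$$
\mathcal E(U)+\tau|U\triangle S|\le2\Phi(U). \tag{15}
$$

Define the gain $\Gamma(U)=s(U)-s(T)-\tau(|U|-|T|)$. Use $\theta$, set to zero outside $U$, as a trial predictor. Expanding its error with $(Rh)_T=0$ and $R\preceq\kappa I$ gives $\mathcal E(U)\le\mathcal E-s(U\setminus T)+s(T\setminus U)$. Thus

$$
\Phi(U)\le\Phi(T)-\Gamma(U). \tag{16}
$$

*Some set $U^*$ with $|U^*|\le M$ has $\Gamma(U^*)\ge\Phi(T)/(6\kappa^4)$.* If $\tau k_+\ge2\kappa^2\mathcal E$, take $U^*=T\cap S$. Its gain is at least $\tau k_+/2\ge\Phi(T)/4$.

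Otherwise $\Phi(T)\le3\kappa^2\mathcal E$, and a gain of $\mathcal E/(2\kappa^2)$ suffices. If $|T\cup S|\le M$, then $U^*=T\cup S$ achieves this by (14). If not, then $k_+>2\kappa^4k_-$. Exchange the $k_-$ lowest-scoring nodes of $T\setminus S$ for the nodes of $S\setminus T$. The removed scores total at most $(k_-/k_+)\kappa^2\mathcal E\le\mathcal E/(2\kappa^2)$, so the required gain is again achieved.

*The update achieves a comparable gain.* Let $\hat\Gamma$ be the gain computed from $\hat s$, and let $|U|\le M$. By (14)–(16),

$$
s(U\triangle T)\le2\mathcal E-\Gamma(U)+\tau|U\triangle T|,\qquad\tau|U\triangle T|\le4\Phi(T)-2\Gamma(U).
$$

Applying (13) to $U\setminus T$ and $T\setminus U$, and using (15), gives

$$
|\hat\Gamma(U)-\Gamma(U)|\le\alpha\big(16\Phi(T)-5\Gamma(U)\big).
$$

The next iterate $T'$ satisfies $\hat\Gamma(T')\ge\hat\Gamma(U^*)$. Hence

$$
(1-5\alpha)\Gamma(T')\ge\Big(\frac1{6\kappa^4}-32\alpha\Big)\Phi(T)\ge\frac{\Phi(T)}{12\kappa^4}.
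$$

By (16), each update multiplies $\Phi$ by at most $1-1/(12\kappa^4)$. Initially $\Phi(\emptyset)\le\kappa$, so the final iterate has $\Phi(T)\le1/(3n)<\tau/2$. Now (15) forces $T=S$. This holds for all targets simultaneously and proves Theorem 1. ∎

## Appendix B. Proof of the Necessary Trajectory Length

Let $P_0$ be the empty network with $\Sigma=I$. Let $E_j$ be the event that the estimator reports exactly the single edge $j\to1$. These events are disjoint, so $P_0(E_j)\le\delta/(N-1)$ for some $j\ne1$. By data processing, any law $Q$ with $Q(E_j)\ge1/2$ satisfies

$$
\mathrm{KL}(Q\|P_0)\ge\tfrac12\log\frac{N-1}\delta-\log2\ge\frac L7. \tag{17}
$$

Let $P_a$ add the edge $j\to1$ with filter $a\in\mathbb R^p$. This network is stable. It belongs to $\mathcal C$ if $\|a\|\ge\beta$ and $\sup_\omega|\sum_ra(r)e^{\mathrm ir\omega}|\le1/4$, since $f$ then has spectrum in $[9/16,25/16]$. When bounding divergences from above, we also reveal $x_j(1-p),\dots,x_j(0)$. Let $X_j$ be the resulting $n\times p$ lag matrix.

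First take $a=(0,\dots,0,\beta)$. The divergence is at most $n\beta^2/2$, so (17) gives $n\ge2L/(7\beta^2)$. If $n\le p$, the observed data have the same law as those of the empty network with $\Sigma=\operatorname{diag}(1+\beta^2,1,\dots,1)$. That network also belongs to $\mathcal C$, so $n>p$.

Next draw $a\sim\mathcal N(0,100\beta^2I/p)$. We have $\mathbb P(\|a\|<\beta)\le(e/100)^{p/2}<0.17$. A union bound over $7p$ frequencies shows that the frequency response exceeds $1/4$ with probability at most $28pe^{-c'/\beta^2}$, for an absolute $c'>0$. This is below $0.05$ when $\beta^2\log2p$ is small.

The mixture $Q$ of the laws $P_a$ therefore has $Q(E_j)\ge0.78(1-\delta)>1/2$. Given $X_j$, node 1 has law $\mathcal N(0,I+100\beta^2X_jX_j^\top/p)$. Using $s-\log(1+s)\le s^2/2$ for $s\ge0$,

$$
\mathrm{KL}(Q\|P_0)\le\frac{(100\beta^2)^2}{4p^2}\,\mathbb E\|X_j^\top X_j\|_F^2 .
$$

The expectation equals $p(n^2+2n)+p(p-1)n$, which is at most $2pn^2$ because $n>p$. Now (17) gives $n\ge c\sqrt{pL}/\beta^2$. Combining the three bounds proves Theorem 2. ∎

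## Appendix C. Proof of the Sharp Threshold

### Achievability

By discarding data, assume $n=\lceil(1+\gamma)n^*\rceil$. Fix a small $\varepsilon>0$ and put $\ell=\lceil1/\varepsilon\rceil$. Cut the trajectory into $\ell$ equal pieces, separated by gaps of length $Cp\log(Np)=o(n)$. By repeated use of Lemma 1, the pieces may be treated as independent at a cost of $o(1)$.

Split each piece into three segments in proportions $\varepsilon,1-2\varepsilon,\varepsilon$. By Lemmas 2 and 3 and the scaling hypothesis, all $\ell$ events $\mathcal G$ hold with probability tending to one. Tail probabilities below are intersected with these events.

To compare sets $T,T'$ of size at most $m$, compute (6) in each piece with candidate set $U=T\cup T'$. Put

$$
q_j=\frac1{\ell(\ell-1)}\sum_{k\ne k'}\langle\hat\theta_j^{(k)},\hat\theta_j^{(k')}\rangle,\qquad\rho=\frac{\beta^2}{1+\sqrt2}.
$$

The set with the strictly larger sum of $q_j-\sqrt2\rho$ wins. The estimator returns the set that wins all its comparisons, if there is one. We show that $S$ does so.

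Compare $S$ with $T\ne S$. Define $k_\pm$ as before, and put $d=k_-+k_+$. Since $S\subseteq U$, we have $h=0$ and $\theta=a$. Lemma 4 gives $\|e^{(k)}_U\|=O(1/n)$, and (11) holds on $U$ with
$$\sigma^2=(1+C\varepsilon)\kappa^2\ell/n.$$
By (12) and a union bound, all $\|\xi_U^{(k)}\|$ are at most one with probability tending to one. The margin of $S$ over $T$ is then, uniformly,

$$
\mu+\frac2\ell\sum_k\langle a_{S\setminus T},\xi^{(k)}_{S\setminus T}\rangle+Y+O(1/n),\qquad Y=\frac1{\ell(\ell-1)}\sum_{k\ne k'}\xi^{(k)\top}\Xi\,\xi^{(k')}.
$$

Here $\Xi$ is diagonal, with entries $1$ on $S\setminus T$, $-1$ on $T\setminus S$, and zero elsewhere. The deterministic part satisfies

$$
\mu=\|a_{S\setminus T}\|^2+\sqrt2\rho(k_+-k_-)\ge\max\big\{\rho(k_-+\sqrt2k_+),\ \|a_{S\setminus T}\|^2/3\big\}.
$$

The remainder $O(1/n)$ is $o(\rho)$. By (11), the linear term is below $-\varepsilon\mu$ with probability at most $e^{-c\varepsilon^2n\mu}$. Since $n\rho/\log N\to\infty$, this is eventually at most $N^{-4d}$, and the sum over all $(i,T)$ tends to zero.

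It remains to bound $\mathbb P(Y\le-y)$ for $y=(1-2\varepsilon)\rho(k_-+\sqrt2k_+)$. The variable $Y$ is affine in each $\xi^{(k)}$. Using (11) one piece at a time, its moment generating function is at most the one obtained with independent $\mathcal N(0,\sigma^2I)$ vectors.

The matrix of that Gaussian quadratic form is $\sigma^2(\mathbf 1\mathbf 1^\top-I)\otimes\Xi/(\ell(\ell-1))$. It has trace zero, norm $O(1/n)$, and squared Frobenius norm $vd$, where
$$v=\frac{\sigma^4p}{\ell(\ell-1)}=(1+O(\varepsilon))\frac{\kappa^4p}{n^2}.$$
For $\lambda=o(n)$, its log moment generating function at $-\lambda$ is therefore at most $(1+o(1))\lambda^2vd$. The choice $\lambda=y/(2vd)=O(n\sqrt{\log N/p})$ is admissible. For $\varepsilon$ small in terms of $\gamma$ and $\kappa$, it gives

$$
\mathbb P(Y\le-y)\le\exp\Big(-(1-o(1))\frac{y^2}{4vd}\Big)\le N^{-(1+\gamma)(k_-+\sqrt2k_+)^2/d}.
$$

The ratio $(k_-+\sqrt2k_+)^2/d$ is at least $d$ and at least $2k_+$. It is thus also at least $1+k_+$, and the last probability is at most $N^{-1-k_+-\gamma d}$. There are at most $N^{1+k_+}m^{k_-}$ pairs $(i,T)$ with given $k_\pm$. The total probability is at most
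$$\sum_{d\ge1}(d+1)(mN^{-\gamma})^d\to0.$$
This proves (a).

### Converse

It suffices to take $n=\lfloor(1-\gamma)n^*\rfloor$. Fix a small $\varepsilon>0$ and put $N'=\lfloor N/2\rfloor$. Use independent innovations, with $N'$ white source nodes of variance $(1+\varepsilon)/\kappa$ and $N'$ sinks of innovation variance $\kappa/(1+\varepsilon)$. Any remaining node is unit white noise.

Independently for each sink, assign no parent with probability $1/2$. Otherwise assign one uniformly chosen source, with filter drawn from $\mathcal N(0,(1+\varepsilon)\beta^2I/p)$.

With probability tending to one, three things hold. Every filter has norm at least $\beta$, since $\log N=o(p)$. Every frequency response has squared modulus at most $C\beta^2\log(Np)$, by the frequency grid. Every source has at most $\log N$ children, by the binomial tail bound.

Each row of $I-A(\zeta)$ has at most one nonzero entry. On the unit circle we then have
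$$\|I-A(\zeta)\|^2\le C\beta^2\log^2(Np)\to0.$$
Hence $f=\Sigma+o(1)$, and the network lies in $\mathcal C$ with probability tending to one. It is enough to show that the Bayes success probability tends to zero.

Reveal the sources at times $1-p,\dots,n$. By Lemma 2, with probability tending to one each source's sample lag covariance is within $o(1)$ of its mean. Condition on such sources.

After rescaling, a sink has law $P_0=\mathcal N(0,I)$ if it has no parent, and $P_j=\mathcal N(0,I+D_j)$ if its parent is $j$. The $p$ nonzero eigenvalues of $D_j$ are $(1+o(1))\bar s$, where for small $\varepsilon$

$$
\bar s=\frac{(1+\varepsilon)^3n\beta^2}{\kappa^2p}\to0,\qquad\frac{p\bar s^2}4\le(1-\gamma)(1+\sqrt2)^2\log N.
$$

Put $\alpha=\sqrt2/(1+\sqrt2)$ and $Q_j=\mathcal N(0,I+\alpha D_j)$. For $\alpha'\in\{0,1\}$, the log likelihood ratio of $Q_j$ to $\mathcal N(0,I+\alpha'D_j)$ is distributed under $Q_j$ as

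$$
\tfrac12\sum_{r=1}^p\big(t_rg_r^2-\log(1+t_r)\big),\qquad t_r=(1+o(1))(\alpha-\alpha')\bar s,
$$

with independent standard normal $g_r$. Its mean is $(1+o(1))(\alpha-\alpha')^2p\bar s^2/4$ and its variance is $O(\log N)$. By Chebyshev's inequality, with $Q_j$-probability at least $3/4$,
$$\frac{dQ_j}{dP_0}\le N^{2-\gamma/2}\quad\text{and}\quad \frac{dQ_j}{dP_j}\le N^{1-\gamma/2}.$$

For any decision rule for one sink, let $E_j$ be the event that it reports $\{j\}$. One of $E_j$ and $E_j^c$ has $Q_j$-probability at least $1/2$. So either $P_0(E_j)\ge N^{-2+\gamma/2}/4$ or $P_j(E_j^c)\ge N^{-1+\gamma/2}/4$. The rule errs with probability at least

$$
\frac12\sum_j\Big(P_0(E_j)+\frac{P_j(E_j^c)}{N'}\Big)\ge\frac{N^{-1+\gamma/2}}{24}.
$$

Given the sources, the pairs consisting of a sink's parent set and its data are independent. The optimal probability of recovering all sinks is therefore the product of the individual optima. It is at most $(1-N^{-1+\gamma/2}/24)^{N'}\to0$, which proves (b). ∎

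## Appendix D. Proofs for the Example Networks

Both examples use all $\nu=n-p$ rows, and $X_j$ denotes the lag matrix of $x_j$.

### Proof of Proposition 1

The network is acyclic, and $f-I$ has absolute row sums at most $0.32$. It therefore lies in $\mathcal C$.

Put $q^2=\Sigma_{11}p/\nu$, so that $q\to0$ and $\beta=o(q)$. For $j\in\{0,2,3,4\}$ let $\xi_j=X_j^\top u_1/\nu$. By Lemma 2, the joint sample covariance of these four lag matrices is $I+o(1)$ with probability tending to one. They are independent of $u_1$. Thus, with probability tending to one, $\|\xi_j\|=(1+o(1))q$ and the first entry of $\xi_0$ is $o(q)$.

On these events, suppose a solution $\hat a$ of (2) has support $\{2,3,4\}$. Let $g_j=X_j^\top(y-X\hat a)/\nu$. The optimality conditions require $g_j=(\lambda/2)\hat a_j/\|\hat a_j\|$ on the support, and $\|g_5\|\le\lambda/2$.

With $d=\hat a-a$, we have $g_j=\xi_j-d_j+o(\|d\|)$ on the support and $g_0=\xi_0+o(\|d\|)$. Hence $\|d\|=O(q+\lambda)$. Since $g_4$ and $\hat a_4$ point in the same direction,
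$$\lambda/2\le\|g_4+\hat a_4\|\le\|\xi_4\|+\beta+o(q+\lambda).$$
It follows that $\lambda/2\le(1+o(1))q$ and $\|d\|=O(q)\to0$.

Both $g_2$ and $g_3$ therefore equal $(\lambda/2)e_1+o(q)$, where $e_1$ is the first coordinate vector. Using $g_5=0.1(g_2+g_3)+\sqrt{0.98}\,g_0$,

$$
\|g_5\|^2-(\lambda/2)^2=0.98q^2-0.96(\lambda/2)^2+o(q^2)>0.
$$

This contradicts optimality. ∎

### Proof of Proposition 2

Here $\|I-A(\zeta)\|\le0.2$ on the unit disc and $\Sigma$ has spectrum in $[0.9,1.1]$, so the network lies in $\mathcal C$. The scaling forces $m\to\infty$.

Let $W=\{3,\dots,m+1\}$, and let $\Pi$ project onto the columns of $X_W$. Let $v$ and $\phi$ be the columns $(x_2(t-1))_t$ and $(x_{m+2}(t-p))_t$. The residual after regression on $W$ is $(I-\Pi)(u_1+\beta v)$.

The true parents are independent of $u_1$. Adding node 2 to $W$ therefore reduces the residual sum of squares by at most
$$2\beta^2\|v\|^2+2\chi_p^2=O_{\mathbb P}(n/m+p).$$
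Adding node $m+2$ instead reduces it by at least
$$\frac{\big(\phi^\top(I-\Pi)(u_1+\beta v)\big)^2}{\|\phi\|^2}.$$

Both $\phi^\top u_1$ and $\phi^\top(I-\Pi)v$ are $O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(mp)$. The first is a martingale sum, and in the second $v$ is independent of $(\phi,\Pi)$.

Given $X_W$, the form $\phi^\top\Pi u_1$ has variance $O(mp)$ and mean

$$
0.1\sum_t\Pi_{t,t-p}=0.1\operatorname{tr}\Big(\hat R_{WW}^{-1}\,\frac1\nu\sum_tz_W(t-p)z_W(t)^\top\Big),
$$

where $t$ and $t-p$ both range over rows. Apply Lemma 2 with $p$ and with $2p$ lags. In spectral norm, $\hat R_{WW}=I+o_{\mathbb P}(1)$ and the lagged average is $0.1I+o_{\mathbb P}(1)$. The mean is thus $(0.01+o_{\mathbb P}(1))mp$.

Since $\|\phi\|^2=(1+o_{\mathbb P}(1))n$, the false node reduces the residual sum of squares by at least $(10^{-4}-o_{\mathbb P}(1))m^2p^2/n$. This dominates $n/m+p$ when $n=o(m^{3/2}p)$. ∎

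## References

[1] A. Bolstad, B. Van Veen, and R. Nowak, "Causal network inference via group sparse regularization," *IEEE Trans. Signal Process.*, vol. 59, 2011. arXiv:1106.0762.

[2] M. Yuan and Y. Lin, "Model selection and estimation in regression with grouped variables," *J. R. Stat. Soc. B*, vol. 68, 2006.

[3] J. Bento, M. Ibrahimi, and A. Montanari, "Learning networks of stochastic differential equations," *NIPS*, 2010.

[4] S. Fattahi, N. Matni, and S. Sojoudi, "Learning sparse dynamical systems from a single sample trajectory," arXiv:1904.09396.

[5] A. B. Kock and L. Callot, "Oracle inequalities for high dimensional vector autoregressions," *J. Econometrics*, vol. 186, 2015.

[6] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Statist.*, vol. 43, 2015.

[7] I. Melnyk and A. Banerjee, "Estimating structured vector autoregressive models," *ICML*, 2016. arXiv:1602.06606.

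[8] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Ann. Statist.*, vol. 39, 2011.

[9] C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov, "Variable selection, monotone likelihood ratio and group sparsity," *Ann. Statist.*, vol. 51, 2023. arXiv:2112.15042.

[10] Yu. I. Ingster and N. Stepanova, "Adaptive variable selection in nonparametric sparse regression," *J. Math. Sci.*, vol. 199, 2014.

[11] A. Mikusheva and M. Sølvsten, "Linear regression with weak exogeneity," arXiv:2308.08958.

[12] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," *ICML*, 2018.

[13] Y. Deshpande, A. Javanmard, and M. Mehrabi, "Online debiasing for adaptively collected high-dimensional data with applications to time series analysis," *J. Amer. Statist. Assoc.*, vol. 118, 2023.

[14] P. Jain, S. Kowshik, D. Nagaraj, and P. Netrapalli, "Streaming linear system identification with reverse experience replay," *NeurIPS*, 2021.

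[15] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, 1988.

[16] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[17] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NIPS*, 2014.

[18] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[20] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015. arXiv:1306.2410.
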